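# Block coordinate descent with curvature probing for local minimizers of constrained nonconvex nonsmooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Large sparse learning models often combine a smooth loss, a nonconvex nonsmooth penalty, and linear inequality constraints. Liu et al. (2019) studied the convergence of an asynchronous block coordinate method to stationary points of such problems, but did not prove escape from saddle points. We strengthen the guarantee from stationarity to local minimality. Suppose that the loss has a Lipschitz Hessian and the penalty is a sum of arbitrary lower semicontinuous functions of single coordinates. Our method returns a strictly feasible point close to an exact strict local minimizer of a slightly perturbed problem. The worst-case number of passes over the blocks is polynomial in the inverse tolerances and polylogarithmic in the dimension, whatever the delays. No constraint qualification, strict complementarity, weak convexity, or smoothness of an envelope is needed. On generic definable problems, the whole sequence of iterates converges almost surely to a strict local minimizer of the original problem.

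**Key words:** Asynchronous block coordinate descent; Saddle points; Local minimizers; Nonconvex nonsmooth optimization; Iteration complexity

## 1 Introduction

Regression models for large observational datasets often use a nonconvex sparsity penalty (Fan and Li, 2001) together with linear side constraints. They lead to the problem

$$
\min_{x\in\mathbb R^d}\ F(x)\triangleq f(x)+\sum_{i=1}^n r_i(x_i)\qquad\text{s.t.}\quad Ax=\sum_{i=1}^nA_ix_i\le b, \tag{1}
$$

where $x$ has $n$ blocks, $b\in\mathbb R^p$, $f$ is smooth, and $r=\sum_i r_i$ is lower semicontinuous. Neither $f$ nor $r$ need be convex.

For problem (1), Liu et al. (2019) proposed an asynchronous block coordinate descent (BCD) method with a barrier and random delays, which they call time perturbation. Their Theorems 1 and 2 assert almost sure convergence to a stationary point and give an iteration count for approximate stationarity. They describe saddle escape by BCD as an open problem and support it by experiments.

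Delays alone cannot guarantee escape. For $F=x_1^2-x_2^2$ on $[-1,1]^2$, an iteration started with $x_2=0$ keeps $x_2=0$ under any delays. The usual remedies do not apply directly either. A lower semicontinuous penalty can have kinks, jumps, and gaps in its domain at every scale, so there may be no scale on which a quadratic model is accurate.

We use the fact that, in one variable, a second difference at any scale certifies the same curvature at some nearby point. For a coordinatewise penalty, these points can be chosen independently. The task is then to choose one scale per coordinate while keeping the vector of scales short, and a matrix potential achieves this. Our contributions are as follows:

1. We propose asynchronous BCD with curvature probing (ACP). All its iterates are strictly feasible, and no bound on the delays is needed.

2. Our main result (Theorem 2) is that ACP gets close to an exact strict local minimizer of a nearby problem in polynomially many passes over the blocks. For fixed curvature and constraint tolerances, the count is $\tilde O(\epsilon^{-2})$ in the gradient tolerance $\epsilon$. The dimension enters only through logarithms.

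3. On generic definable problems, ACP converges almost surely to a strict local minimizer of problem (1) itself (Theorem 1).

4. A variant needs only $O(\epsilon^{-3/2}+\delta^{-3})$ evaluations of the gradient and Hessian of $f$, where $\delta$ is the curvature tolerance (Corollary 1). This is the rate of cubic regularization for smooth unconstrained problems.

The second-order results need one structural assumption beyond those of Liu et al. (2019), namely Assumption 4. Their least squares and logistic losses and their sparsity penalties all satisfy it. For general block penalties we prove only a first-order bound.

## 2 Related work

The $O(1/\epsilon)$ count of Liu et al. (2019) comes from their inequality (21), which bounds the squared length of a step. The constant in their inequality (13), which converts steps into residuals, is not estimated. We therefore do not use that count as a residual bound. De Marchi and Themelis (2022) analyzed an interior proximal gradient method with nonconvex $r$. Maia et al. (2024) obtained $O(\epsilon^{-3})$ iterations for a block method with convex $r_i$ and equality constraints under a Slater condition. These results concern first-order stationarity.

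For smooth unconstrained problems, perturbed gradient descent escapes saddle points at a nearly dimension-free rate (Jin et al., 2017). Bornstein et al. (2022) gave an asynchronous coordinate version with bounded delays. With inequality constraints, checking local minimality is NP-hard (Murty and Kabadi, 1987), so weaker conditions are used. Haeser et al. (2019) treated linearly constrained objectives that are smooth in the interior of an orthant. Lu et al. (2019) treated smooth objectives on polyhedra, using exact projections and $\tilde O(\min\{d,p\}(\epsilon^{-2}+\delta^{-3}))$ iterations. On those smooth classes, these methods depend on the tolerances more mildly than ACP does.

The closest nonsmooth results are the following. Davis et al. (2021) obtained $\tilde O(\epsilon^{-2}+\delta^{-4})$ iterations for weakly convex functions. They assume that the Moreau envelope has a Lipschitz Hessian near points of small gradient, and their bound depends on that Lipschitz constant. Guan and So (2026) removed Hessian continuity and obtained $\tilde O(d^2\epsilon^{-9}+d^3\epsilon^{-7})$ gradient calls for functions with Lipschitz gradients, with an extension to weakly convex functions. Their Goldstein condition convexifies second-order information over a neighborhood, whereas ours holds at a single point. Yu and Huang (2026) proved saddle avoidance and local escape times without strict complementarity for a class of sparsity penalties. We know of no earlier worst-case polynomial second-order guarantee for arbitrary lower semicontinuous coordinatewise penalties, even when $A=0$.

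Several of our tools are borrowed:

- The matrix (6) has the form of the Hessian of the forward-backward envelope (Themelis et al., 2018).
- Lemma 1 uses the Rademacher–Menshov dyadic decomposition. Sun and Hong (2015) obtained a related logarithmic factor for quadratics.
- Lemma 3 is modeled on sketched matrix multiplicative weights (Carmon et al., 2019) and trace-power potentials in robust statistics (Diakonikolas et al., 2022).
- The scalar step of Lemma 4 is the classical argument behind Schwarz's theorem on symmetric second derivatives.
- The genericity argument follows the approach of Drusvyatskiy et al. (2016), and the scheduling rule is load balancing as in Kanellakis and Shvartsman (1992).

## 3 Problem formulation

Norms are Euclidean or spectral, $a_j^{\mathsf T}$ is row $j$ of $A$, and $s_j(x)=b_j-a_j^{\mathsf T}x$. The Fréchet subdifferential is denoted by $\hat\partial$.

**Assumption 1** The gradient of $f$ is $L$-Lipschitz, with $L>0$, on an open ball $\Omega$ containing $\operatorname{dom}r$.

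**Assumption 2** Each $r_i$ is proper and lower semicontinuous, with compact domain. We are given $x^0\in\operatorname{dom}r$ with $Ax^0<b$, a lower bound $F_*$ for $F$ on $\operatorname{dom}r$, and a number $\Delta>F(x^0)-F_*$.

**Assumption 3** Function values, block gradients of $f$, and a proximal point of each $r_i$ for any step size can be computed.

**Assumption 4** We have $r(x)=\sum_{l=1}^d\varphi_l(x_l)$, where $l$ indexes scalar coordinates, and Assumption 3 applies to each $\varphi_l$. The Hessian of $f$ is $M$-Lipschitz on $\Omega$, with $M>0$, and blocks of Hessian-vector products can be computed.

We measure accuracy by how much the problem must be changed to make a point an exact local minimizer.

**Definition 1** A point $x^*\in\operatorname{dom}r$ is an *$(\epsilon,\delta,\tau)$-local minimizer* of problem (1) if there are $q$ and $b'$, with $\|q\|\le\epsilon$ and $b-\tau\mathbf 1\le b'\le b$, such that $x^*$ is a strict local minimizer of

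$$
\min_x\ F(x)-\langle q,x\rangle+\frac\delta2\|x-x^*\|^2\qquad\text{s.t.}\quad Ax\le b'.
$$

If $r$ vanishes near $x^*$, this implies the usual approximate second-order conditions. In particular, $\nabla^2f(x^*)\succeq-\delta I$ on the null space of the rows with slack at most $\tau$. Unlike those conditions, Definition 1 makes sense for every $r$.

## 4 Asynchronous block coordinate descent with curvature probing

We use a barrier of finite height, so that its curvature is bounded. Let $0<\mu\le\mu_0\triangleq\min_js_j(x^0)$, and define

$$
\rho=\frac{8\Delta}{\mu^2},\qquad B(x)=\frac\rho2\sum_{j=1}^p(\mu-s_j(x))_+^2,\qquad g=f+B,\qquad\Phi=g+r. \tag{2}
$$

Then $\nabla B(x)=A^{\mathsf T}y(x)$, where $y_j(x)=\rho(\mu-s_j(x))_+$. The gradient of $g$ has Lipschitz constant $L_g=L+\rho\|A\|^2$.

Call $x$ *admissible* if $\Phi(x)<F_*+\Delta$. The point $x^0$ is admissible. Every admissible point has $B(x)<\Delta$, and hence

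$$
s_j(x)>\mu/2\quad\text{for all }j. \tag{3}
$$

Since $B=4\Delta\sum_j(1-s_j/\mu)_+^2$, decreasing $\mu$ does not increase $\Phi$ at a feasible point.

Set $h=8(1+\log_2n)L_g$ and

$$
e(t)=\min_x\Big\{r(x)+\frac h2\|x-t\|^2\Big\},
$$

and let $\operatorname{prox}(t)$ be the set of minimizers. If $x\in\operatorname{prox}(t)$ and $\beta=h(t-x)$, then $\beta\in\hat\partial r(x)$ and

$$
e(t)=r(x)+\frac{\|\beta\|^2}{2h},\qquad e(t+v)\le e(t)+\langle\beta,v\rangle+\frac h2\|v\|^2\quad\text{for all }v. \tag{4}
$$

Under Assumption 4, $e(t)=\sum_le_l(t_l)$, and (4) holds coordinate by coordinate.

**Algorithm 1** ACP (server)

```
1: x = x^0
2: for k = 0, 1, 2, ... do
3:    μ = ε = 2^(-k) μ_0,  δ = min{μ, L},  η = 2^(-k-1)
4:    repeat                                          (inner loop)
5:       Run gradient sweeps until one moves x by at most ω
6:       Call Algorithm 3 at the resulting pair (x, t)
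7:       If it returns a point x', set x = x'
8:    until Algorithm 3 returns "stop"
9:    x^(k+1) = x
```

**Algorithm 2** ACP (worker, in a gradient sweep)

```
1: Receive a block index i and a copy x̂ of the current iterate
2: t_i = x̂_i − ∇_i g(x̂)/h
3: Find a minimizer x_i of r_i(·) + (h/2)‖· − t_i‖²
4: Return (x_i, t_i) after an arbitrary delay
```

### 4.1 Block variable selection rule and time perturbation

A *sweep* consists of one task for each block. The server accepts the first reply for each block and applies it at once. It discards later replies and replies from earlier sweeps. A free worker receives an unfinished block for which the fewest jobs have been issued in the current sweep. Ties may be broken at random or in any other way.

Delays are arbitrary, provided that at least one worker keeps replying. With $m$ workers, at most $m-1$ jobs are outstanding when a new job is issued. The block that is finished while $j$ blocks remain has therefore received at most $1+(m-1)/j$ jobs. Thus a sweep issues at most

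$$
n+(m-1)(1+\ln n) \tag{5}
$$

jobs. Hessian-vector products and proximal evaluations are organized as sweeps in the same way. We also count an evaluation of $\Phi$ as one sweep.

### 4.2 Curvature probe

A gradient sweep ends with a pair $(x,t)$ such that $x\in\operatorname{prox}(t)$. Let $J=\{j:s_j(x)<2\mu\}$, and let $A_J$ consist of these rows. For $\kappa\in[-h,h]^d$, define

$$
Q=\nabla^2f(x)+\rho A_J^{\mathsf T}A_J,\qquad K=I-Q/h,\qquad N=QK+K\operatorname{diag}(\kappa)K, \tag{6}
$$

and $P=I-N/(4h)$. Since $\|Q\|\le h/8$,

$$
\tfrac78I\preceq K\preceq\tfrac98I,\qquad\|N\|\le2h,\qquad\tfrac12I\preceq P\preceq\tfrac32I. \tag{7}
$$

A product with $N$ costs two products with $Q$. The probe stores a curvature $\kappa_l$ for each coordinate, together with the scale $\alpha_l$ at which it was observed.

**Algorithm 3** Curvature probe at $(x,t)$

Start with $\kappa=-h\mathbf 1$, $\alpha=0$, and level $\lambda=h$. Repeat the following *round*.

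1. Set $\nu=\lceil20\Gamma h/\lambda\rceil$. Draw $12\Gamma$ independent standard Gaussian vectors $\xi$, and let $z$ be the longest of the vectors $P^\nu\xi$. Set $u=\sigma z/\|z\|$ and $v=Ku$.
2. If $u^{\mathsf T}Nu>-\lambda\sigma^2/2$, the level ends. In that case, return "stop" if $\lambda\le\delta/2$; otherwise halve $\lambda$ and begin a new round.
3. Compute $\hat\kappa_l=[e_l(t_l+v_l)+e_l(t_l-v_l)-2e_l(t_l)]/v_l^2$, with $\hat\kappa_l=\kappa_l$ if $v_l=0$.
4. If $\sum_l(\hat\kappa_l-\kappa_l)v_l^2\le\lambda\sigma^2/4$, choose $x^\pm\in\operatorname{prox}(t\pm v)$ and return the one with smaller $\Phi$.
5. Otherwise let $S=\{l:\hat\kappa_l-\kappa_l>\lambda/16\}$. For $l\in S$, set $\kappa_l=\hat\kappa_l$ and $\alpha_l=|v_l|$.

By (4), $\hat\kappa_l\le h$, so $\kappa$ stays in $[-h,h]^d$.

### 4.3 Stopping criterion

An inner loop has tolerances $\epsilon>0$, $0<\delta\le L$, and $\mu$, and a failure probability $\eta\in(0,1)$. Its parameters are

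$$
R=\min\Big\{\frac\epsilon h,\frac\delta{4M},\frac\mu{2\|A\|}\Big\},\qquad\Xi=1+\frac\Delta{\delta R^2},\qquad\Gamma=\Big\lceil C_0\ln\frac{dh\Xi}{\delta\eta}\Big\rceil,
$$

$$
\sigma=\frac R{150\,\Gamma^{3/2}},\qquad\omega=\frac\sigma{20}\sqrt{\frac\delta h}. \tag{8}
$$

The last entry of the minimum is omitted if $A=0$. The absolute constant $C_0$ is fixed in Lemma 5, and is large enough that $e^\Gamma\ge192\,dh/\delta$. Every level used by the probe satisfies $\delta/4<\lambda\le h$.

## 5 Analyses of convergence and iteration complexity

### 5.1 Convergence analysis

We first show that stale gradients cost only a logarithmic factor. This lemma uses only Assumptions 1–3.

**Lemma 1** Let a gradient sweep start at $x$, and let $x^{[k]}$ be the iterate after $k$ accepted replies. Then

$$
\Phi(x^{[k]})\le\Phi(x)-\frac{5h}{16}\|x^{[k]}-x\|^2,\qquad k=1,\dots,n.
$$

At $x^+=x^{[n]}$, the residual $\zeta=\nabla g(x^+)+h(t-x^+)$ satisfies $\|\zeta\|\le\frac54h\|x^+-x\|$.

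**Proof** Number the blocks in order of acceptance. Block $i$ uses $G_i=\nabla_ig(x^{[k_i]})$ for some $k_i<i$. Fix $k$, and put $w=x^{[k]}-x$ and $\Lambda=1+\log_2n$.

For a dyadic interval $I=(a,a']\subseteq(0,k]$ with integer endpoints, let $\gamma_I=\nabla g(x^{[a']})-\nabla g(x^{[a]})$. Then $\|\gamma_I\|\le L_g\|w_I\|$, where $w_I$ consists of the blocks in $I$. Each $(0,k_i]$ is a disjoint union of at most $\Lambda$ such intervals, and each index lies in at most $\Lambda$ of them. By Cauchy–Schwarz,

$$
\sum_{i\le k}\|G_i-\nabla_ig(x)\|^2\le\Lambda\sum_I\|\gamma_I\|^2\le\Lambda^2L_g^2\|w\|^2=\Big(\frac h8\Big)^2\|w\|^2. \tag{9}
$$

The proximal updates give $r(x+w)+\langle G,w\rangle+\frac h2\|w\|^2\le r(x)$. Adding the descent inequality for $g$ and using (9), we obtain

$$
\Phi(x+w)-\Phi(x)\le\Big(\frac h8+\frac h{16}-\frac h2\Big)\|w\|^2.
$$

For $k=n$ we have $\zeta=\nabla g(x^+)-G-hw$, whose norm is at most $(L_g+h/8+h)\|w\|$. ∎

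For the rest of this subsection, Assumptions 1–4 hold. At a call of the probe, write $\beta=h(t-x)$ and $\zeta=\nabla g(x)+\beta$. Lemma 1 and (8) give

$$
\|\zeta\|\le\sigma\sqrt{h\delta}/16\le h\sigma/16. \tag{10}
$$

**Lemma 2** If the probe returns a point $x'$, then $\Phi(x')\le\Phi(x)-\delta\sigma^2/64$. If moreover $\|x'-x\|\ge8\sigma$, then $\Phi(x')\le\Phi(x)-\frac{3h}{16}\|x'-x\|^2$.

**Proof** Let $x+w\in\operatorname{prox}(t+v)$, and define

$$
E(v)=e(t+v)-e(t)-\langle\beta,v\rangle,\qquad T(w)=g(x+w)-g(x)-\langle\nabla g(x),w\rangle.
$$

Expanding $r(x+w)=e(t+v)-\frac h2\|w-v-\beta/h\|^2$ and using (4) yields

$$
\Phi(x+w)-\Phi(x)=E(v)+\langle\zeta,w\rangle+T(w)-\frac h2\|w-v\|^2. \tag{11}
$$

Since $v=Ku$,

$$
\frac12w^{\mathsf T}Qw-\frac h2\|w-v\|^2=\frac12u^{\mathsf T}QKu-\frac h2(w-u)^{\mathsf T}K(w-u). \tag{12}
$$

If $\|w\|\le3\sigma$, the barrier terms outside $J$ vanish on the segment $[x,x+w]$. Hence

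$$
T(w)-\tfrac12w^{\mathsf T}Qw\le\tfrac M6\|w\|^3\le\tfrac92M\sigma^3.
$$

If $\|w\|>3\sigma$, then $\|w\|\le\frac32\|w-u\|$, and

$$
T(w)-\tfrac12w^{\mathsf T}Qw\le\tfrac h8\|w\|^2\le\tfrac{9h}{32}\|w-u\|^2.
$$

We also have $\langle\zeta,w-u\rangle-\frac{5h}{32}\|w-u\|^2\le2\|\zeta\|^2/h$. In both cases, (7), (11), and (12) therefore give

$$
\Phi(x+w)-\Phi(x)\le E(v)+\langle\zeta,u\rangle+\frac12u^{\mathsf T}QKu+\frac92M\sigma^3+\frac{2\|\zeta\|^2}h.
$$

Each of the last two terms is at most $\delta\sigma^2/128$, by $M\sigma\le\delta/600$ and (10). The same inequality holds for $(-u,-v)$. By steps 2 and 4,

$$
E(v)+E(-v)+u^{\mathsf T}QKu=u^{\mathsf T}Nu+\sum_l(\hat\kappa_l-\kappa_l)v_l^2\le-\frac{\lambda\sigma^2}4\le-\frac{\delta\sigma^2}{16}.
$$

Averaging over the two signs proves the first claim.

For the second, insert $E(v)\le\frac h2\|v\|^2$ and $T(w)\le\frac h{16}\|w\|^2$ into (11). For either sign, the right side is at most $2h\sigma\|w\|-\frac{7h}{16}\|w\|^2$. ∎

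By Lemmas 1 and 2, all iterates are admissible and hence strictly feasible. The next lemma bounds the work of the probe and the length of $\alpha$.

Let $Z=\operatorname{tr}P^{2\nu}$. Call a round *good* if $\|z\|^2\ge Z/2$ and all its samples satisfy

$$
\xi_l^2\le2\Gamma,\qquad(KP^\nu\xi)_l^2\le2\Gamma\,(KP^{2\nu}K)_{ll},\qquad l=1,\dots,d. \tag{13}
$$

The variable $\|P^\nu\xi\|^2$ has mean $Z$ and second moment at most $3Z^2$. By the Paley–Zygmund inequality, it is at least $Z/2$ with probability at least $1/12$. Each inequality in (13) fails with probability at most $2e^{-\Gamma}$. Thus, conditionally on the past,

$$
\operatorname{Prob}(\text{a round is not good})\le49\,\Gamma d\,e^{-\Gamma}. \tag{14}
$$

**Lemma 3** The probe always terminates. As long as its rounds are good, the following hold:

1. When level $\lambda$ ends, $N\succeq-\lambda I$.
2. Level $\lambda$ contains $O(\Gamma^2h/\lambda)$ rounds.
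3. $\|\alpha\|\le R/3$.

**Proof** In a round that reaches step 5, put $W=\|v_S\|^2/\sigma^2$. Since $\|v\|^2\le2\sigma^2$, failure of the test in step 4 gives $\lambda/4<\lambda/8+2hW$. Therefore

$$
\lambda/(16h)<W\le2. \tag{15}
$$

In particular $S\ne\emptyset$, so some $\kappa_l$ increases by more than $\delta/64$. Since $\kappa\le h\mathbf 1$ and there are finitely many levels, the probe terminates.

Suppose that $N$ has an eigenvalue below $-\lambda$ in a good round. Then $Z\ge(1+\frac\lambda{4h})^{2\nu}$. Let $z'$ be the projection of $z$ onto the eigenspaces of $N$ with eigenvalues above $-3\lambda/4$. We have

$$
\frac{\|z'\|^2}{\|z\|^2}\le4\Gamma d\left(\frac{1+3\lambda/(16h)}{1+\lambda/(4h)}\right)^{2\nu}\le4\Gamma d\Big(1-\frac\lambda{20h}\Big)^{2\nu}\le4\Gamma d\,e^{-2\Gamma}\le\frac\lambda{12h}.
$$

It follows that $u^{\mathsf T}Nu/\sigma^2\le-3\lambda/4+3h\cdot\lambda/(12h)=-\lambda/2$, so the level does not end. This proves claim 1. Together with (7), it also shows that $N\succeq-2\lambda I$ when level $\lambda$ begins.

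We now show that step 5 decreases $Z$. Let $P'$ be the updated matrix, and let $I_S$ be the coordinate projection onto $S$. Since $\lambda/16\ge h/(2\nu)$,

$$
0\preceq P'\preceq P-\frac{KI_SK}{8\nu}=P^{1/2}(I-Y)P^{1/2},\qquad Y=\frac{P^{-1/2}KI_SKP^{-1/2}}{8\nu}.
$$

By (7), $0\preceq2\nu Y\preceq I$, so $(I-Y)^{2\nu}\preceq I-\nu Y$.

The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(U^{1/2}VU^{1/2})^j\le\operatorname{tr}(U^jV^j)$ for $U,V\succeq0$ and integers $j\ge1$. Combining it with monotonicity of eigenvalues gives

$$
\operatorname{tr}(P')^{2\nu}\le Z-\frac18\operatorname{tr}(P^{2\nu-1}KI_SK)\le Z-\frac1{12}\sum_{l\in S}(KP^{2\nu}K)_{ll}.
$$

The set $S$ depends on $z$, but (13) holds for all coordinates at once. The last sum is therefore at least

$$
\frac{\|(Kz)_S\|^2}{2\Gamma}=\frac{W\|z\|^2}{2\Gamma}\ge\frac{WZ}{4\Gamma}.
$$

Hence

$$
\operatorname{tr}(P')^{2\nu}\le Z\exp\big(-W/(48\Gamma)\big). \tag{16}
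$$

At the beginning of a level, $Z\le d(1+\frac\lambda{2h})^{2\nu}\le e^{22\Gamma}$. Before every execution of step 5, $N$ has a negative eigenvalue, so $Z\ge1$. Applying (16) to all updates of the level except the last, we get

$$
\sum_{\text{updates of the level}}W\le48\Gamma\cdot22\Gamma+2\le1100\,\Gamma^2.
$$

With (15), this proves claim 2. There are at most $\log_2(8h/\delta)\le2\Gamma$ levels. Consequently,

$$
\|\alpha\|^2\le\sigma^2\sum_{\text{all updates}}W\le2200\,\Gamma^3\sigma^2\le R^2/9.\qquad∎
$$

We next convert the stored second differences into an exact local minimizer.

**Lemma 4** Suppose that $x$ is admissible, $N\succeq-\frac\delta2I$, and $\|\alpha\|\le R/3$. Then there is an $(\epsilon,\delta,3\mu)$-local minimizer $x^*$ with $\|x^*-x\|\le R$. Moreover, its data $q,b'$ admit a multiplier $y^*\ge y(x)$ such that

$$
q-\nabla f(x^*)-A^{\mathsf T}y^*\in\hat\partial r(x^*),\qquad\langle y^*,b'-Ax^*\rangle=0. \tag{17}
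$$

**Proof** First, every coordinate has been updated. Indeed, suppose that $\kappa_l=-h$, and let $Ku$ be the $l$th unit vector. Then $u^{\mathsf T}Nu\le h/7-h$ and $\|u\|^2\le64/49$, which contradicts $N\succeq-\frac\delta2I$.

Fix $l$, and put $\bar\beta_l=[e_l(t_l+\alpha_l)-e_l(t_l-\alpha_l)]/(2\alpha_l)$. By the definition of $\kappa_l$,

$$
e_l(t_l\pm\alpha_l)-e_l(t_l)=\pm\bar\beta_l\alpha_l+\tfrac12\kappa_l\alpha_l^2. \tag{18}
$$

Thus the continuous function $s\mapsto e_l(t_l+s)-\bar\beta_ls-\frac12\kappa_ls^2$ takes the same value at $-\alpha_l$, $0$, and $\alpha_l$. It attains its minimum over $[-\alpha_l,\alpha_l]$ at an interior point $s^*$. Set $t_l^*=t_l+s^*$ and $\beta_l^*=\bar\beta_l+\kappa_ls^*$. For all sufficiently small $|s|$,

$$
e_l(t_l^*+s)\ge e_l(t_l^*)+\beta_l^*s+\tfrac12\kappa_ls^2. \tag{19}
$$

Choose $x^*\in\operatorname{prox}(t^*)$. Comparing (19) with (4) at $t^*$ shows that $\beta^*=h(t^*-x^*)$. Comparing (18) with (4) at $t$ gives $|\bar\beta_l-\beta_l|\le(h-\kappa_l)\alpha_l/2\le h\alpha_l$. Therefore

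$$
\|\beta^*-\beta\|\le2h\|\alpha\|\le\tfrac23hR,\qquad\|x^*-x\|\le\|t^*-t\|+\|\beta^*-\beta\|/h\le R. \tag{20}
$$

By the definition of $e$, we have $r(x^*+w)\ge e(t^*+Kw)-\frac h2\|x^*+w-t^*-Kw\|^2$. We use (19), (4), and $w-Kw=Qw/h$. For small $w$, this gives

$$
\begin{aligned}
r(x^*+w)-r(x^*)&\ge\langle\beta^*,w\rangle+\tfrac12w^{\mathsf T}\big(K\operatorname{diag}(\kappa)K-Q^2/h\big)w\\
&=\langle\beta^*,w\rangle+\tfrac12w^{\mathsf T}(N-Q)w.
\end{aligned}
$$

Now add the Taylor bound for $f$ at $x^*$. Since $\|\nabla^2f(x^*)-\nabla^2f(x)\|\le MR\le\delta/4$,

$$
F(x^*+w)-F(x^*)\ge\langle\nabla f(x^*)+\beta^*,w\rangle-\frac\rho2\|A_Jw\|^2-\frac{3\delta}8\|w\|^2-\frac M6\|w\|^3. \tag{21}
$$

Set $b_j'=a_j^{\mathsf T}x^*$ for $j\in J$, and $b_j'=b_j$ otherwise. By (3) and $\|A\|R\le\mu/2$, we have $Ax^*<b$ and $b-3\mu\mathbf 1\le b'\le b$.

For $\theta>0$, set $y^*=y(x)+\theta\mathbf 1_J$ and $q=\nabla f(x^*)+\beta^*+A^{\mathsf T}y^*$. The vector $y^*$ is supported on $J$, so (17) holds. By (10) and (20),

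$$
\|q\|\le\|\zeta\|+LR+\tfrac23hR+\theta\|A^{\mathsf T}\mathbf 1_J\|\le0.8\,hR+\theta\|A^{\mathsf T}\mathbf 1_J\|.
$$

Fix $\theta$ so small that $\|q\|\le\epsilon$.

If $A(x^*+w)\le b'$, then $A_Jw\le0$. For such $w$ of sufficiently small norm,

$$
-\langle y^*,Aw\rangle\ge\theta\|A_Jw\|\ge\frac\rho2\|A_Jw\|^2.
$$

Inequality (21) now yields

$$
F(x^*+w)-\langle q,w\rangle+\frac\delta2\|w\|^2\ge F(x^*)+\frac\delta8\|w\|^2-\frac M6\|w\|^3.
$$

This proves strict local minimality. ∎

**Lemma 5** An inner loop started at an admissible point ends after $O(\Gamma^3\Xi)$ gradient sweeps and probes. If $C_0$ is a sufficiently large absolute constant, then with probability at least $1-\eta$ all its rounds are good and Lemma 4 applies to its output.

**Proof** The total decrease of $\Phi$ is less than $\Delta$. A sweep that moves by more than $\omega$ decreases $\Phi$ by at least $\delta\sigma^2/1280$. Every other sweep is followed by a probe, and every probe but the last decreases $\Phi$ by at least $\delta\sigma^2/64$. The count follows from (8).

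By Lemma 3, the number of rounds before the first one that is not good is $O(\Gamma^5\Xi h/\delta)$. By (14), such a round occurs with probability $O(\Gamma^6e^{-\Gamma}dh\Xi/\delta)$. This is at most $\eta$ for large $C_0$. If all rounds are good, Lemma 3 supplies the hypotheses of Lemma 4 at termination. ∎

We now turn to the limiting behavior. "Definable" refers to a fixed o-minimal expansion of the real field; semialgebraic functions are an example. We use the following standard facts (van den Dries, 1998). Definable maps do not increase dimension. Definable functions are $C^1$ outside a set of lower dimension. Definable sets admit finite $C^1$ cell decompositions compatible with projection onto the leading coordinates.

**Theorem 1** Let $f$ and all $\varphi_l$ be definable, and write $F_c=F-\langle c,\cdot\rangle$. For Lebesgue almost every $(c,b)$, the following holds whenever Assumptions 1–4 hold for the problem with objective $F_c$. Under arbitrary delays, the whole sequence of ACP iterates converges almost surely to a feasible point $\bar x$, and there is $\gamma>0$ such that

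$$
F_c(x)\ge F_c(\bar x)+\gamma\|x-\bar x\|^2\quad\text{for all feasible }x\text{ near }\bar x. \tag{22}
$$

Moreover, $\|x^k-\bar x\|=O(2^{-k})$, with a constant depending on the instance and the run.

**Proof** *Generic structure.* Let $\mathcal Z$ be the set of all $(c,b,x,y)$ such that

$$
c-\nabla f(x)-A^{\mathsf T}y\in\hat\partial r(x),\qquad y\ge0,\qquad Ax\le b,\qquad\langle y,b-Ax\rangle=0.
$$

Each $\varphi_l$ is differentiable at all but finitely many points of its domain. Hence the graph of $\hat\partial r$ has dimension at most $d$. The set of complementary pairs $(y,s)\ge0$ has dimension $p$. Since $\mathcal Z$ is a definable image of the product of these sets, $\dim\mathcal Z\le d+p$.

By cell decomposition, over a neighborhood of almost every $(c,b)$, the set $\mathcal Z$ is a finite union of graphs of $C^1$ maps $(X_a,Y_a)$. We call these maps branches. After removing another null set, each $F\circ X_a$ is also continuous there.

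For $\delta\in\{1,\frac12,\frac13,\dots\}$, let $\varrho_{a,\delta}(c,b)$ be the supremum of the radii in $[0,1]$ within which $X_a(c,b)$ minimizes $F_c+\frac\delta2\|\cdot-X_a(c,b)\|^2$ over the feasible set. This function is definable. After removing countably many null sets, each $\varrho_{a,\delta}$ is either identically zero near $(c,b)$ or bounded below there by a positive constant. Fix such a pair $(c,b)$.

*Quadratic growth.* By Lemma 5 and the Borel–Cantelli lemma, almost surely Lemma 4 applies to $x^k$ for all large $k$. It gives

$$
(c+q_k,\,b_k',\,x_k^*,\,y_k^*)\in\mathcal Z,\qquad\|q_k\|+\|b_k'-b\|+\|x_k^*-x^k\|=O(2^{-k}). \tag{23}
$$

Some branch $a$ contains infinitely many of these points. Put $\bar x=X_a(c,b)$. The curvature tolerances tend to zero, so every $\varrho_{a,\delta}$ is positive at points arbitrarily close to $(c,b)$. It is therefore bounded below by a positive constant near $(c,b)$.

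Let $H>0$ be a local Lipschitz constant of $X_a$, and fix $\delta\le1/(10H)$ from the list above. For feasible $x=\bar x+w$ near $\bar x$, put $x'=X_a(c+w/(2H),b)$. Then $\|x'-\bar x\|\le\|w\|/2$. Using the minimality of $x'$ and then that of $\bar x$, we get

$$
\begin{aligned}
F_c(x)&\ge F_c(x')+\frac{\langle w,x-x'\rangle}{2H}-\frac\delta2\|x-x'\|^2\\
&\ge F_c(\bar x)+\Big(\frac1{4H}-\frac\delta8-\frac{9\delta}8\Big)\|w\|^2.
\end{aligned}
$$

This proves (22) with $\gamma=1/(8H)$.

*Convergence.* Along the chosen subsequence, $x^k\to\bar x$ and $y_k^*$ is bounded. Evaluate all quantities with the parameters of the inner loop that produced $x^k$. Then

$$
B(x^k)=\frac{\|y(x^k)\|^2}{2\rho}\to0,
$$

and $\beta$ is bounded by (10). Since $x^k\in\operatorname{prox}(t)$,

$$
r(x^k)\le r(x_k^*)+\|\beta\|R+\frac h2R^2=r(x_k^*)+o(1).
$$

Thus $\limsup\Phi(x^k)\le F_c(\bar x)$ along this subsequence.

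The values of the current potential at the ends of gradient sweeps and probes are nonincreasing over the whole run. Their limit is therefore at most $F_c(\bar x)$, and their successive decreases tend to zero. By Lemmas 1 and 2, the distances between consecutive iterates tend to zero. Also, all late iterates are feasible and satisfy $F_c\le F_c(\bar x)+o(1)$.

By (22), a late iterate in a fixed small ball around $\bar x$ is within $o(1)$ of $\bar x$. Its successor is then in the same ball. The ball is visited infinitely often, so the whole sequence converges to $\bar x$.

Finally, for large $k$ the point in (23) lies on a branch whose $x$-component at $(c,b)$ is $\bar x$. The branches are locally Lipschitz, which gives the rate. ∎

### 5.2 Iteration complexity analysis

The next theorem holds for every instance. It uses neither genericity nor definability.

**Theorem 2** Let Assumptions 1–3 hold, let $\epsilon>0$ and $0<\mu\le\mu_0$, and recall that

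$$
h=8(1+\log_2n)\Big(L+\frac{8\Delta\|A\|^2}{\mu^2}\Big).
$$

Start from $x^0$, or from any admissible point. Under arbitrary delays, all iterates are strictly feasible, each sweep costs at most the number of jobs in (5), and the following hold.

(a) Within $1+13h\Delta/\epsilon^2$ consecutive gradient sweeps, a pair $(x,y)$ is reached with

$$
\operatorname{dist}\big(0,\nabla f(x)+\hat\partial r(x)+A^{\mathsf T}y\big)\le\epsilon,\qquad y\ge0,\qquad y_j=0\ \text{ if }s_j(x)\ge\mu. \tag{24}
$$

(b) Suppose also that Assumption 4 holds, $0<\delta\le L$, and $0<\eta<1$. With probability at least $1-\eta$, one inner loop stops after

$$
O\left(\Gamma^7\Big[\frac{\Delta h^4}{\delta^3\epsilon^2}+\frac{\Delta M^2h^2}{\delta^5}+\frac{h^3}{\delta^3}\Big]\right) \tag{25}
$$

sweeps of all kinds. Its output satisfies (24) and lies within distance $\epsilon/h$ of an $(\epsilon,\delta,3\mu)$-local minimizer of problem (1). The implied constant is absolute.

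**Proof** Feasibility follows from (3) and Lemmas 1 and 2.

For (a), a sweep that moves by more than $\epsilon/(2h)$ decreases $\Phi$ by more than $5\epsilon^2/(64h)$. There are at most $13h\Delta/\epsilon^2$ such sweeps. After any other sweep, Lemma 1 gives (24) with $y=y(x)$.

For (b), consider the event of Lemma 5. A round at level $\lambda$ costs $O(\Gamma\nu)=O(\Gamma^2h/\lambda)$ sweeps. By Lemma 3, the level costs $O(\Gamma^4h^2/\lambda^2)$ sweeps. Summing over the levels, a probe costs $O(\Gamma^4h^2/\delta^2)$ sweeps. By Lemma 5, the total is $O(\Gamma^7\Xi h^2/\delta^2)$. Finally,

$$
\Xi\le1+\frac{\Delta h^2}{\delta\epsilon^2}+\frac{16\Delta M^2}{\delta^3}+\frac{4\Delta\|A\|^2}{\delta\mu^2},
$$

and the first and last terms are each at most $h/\delta$. This proves (25). The claims about the output follow from (10) and Lemma 4. ∎

For fixed $\delta$ and $\mu$, bound (25) is $\tilde O(\epsilon^{-2})$, the same order as the first-order bound in (a). For $A=0$ and $\delta=\epsilon$, it is $\tilde O(\epsilon^{-5})$. With constraints and $\delta=\mu=\epsilon$, it is $\tilde O(\epsilon^{-13})$. We do not claim that these exponents are optimal.

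Most of this work can be done without evaluating $f$, by applying ACP to the cubic models of Nesterov and Polyak (2006).

**Corollary 1** Under the hypotheses of Theorem 2(b), a strictly feasible point within $\epsilon/h$ of an $(\epsilon,\delta,3\mu)$-local minimizer can be found, with probability at least $1-\eta$, using

$$
1+O\big(\Delta\sqrt M\,\epsilon^{-3/2}+\Delta M^2\delta^{-3}\big)
$$

evaluations of $(f,\nabla f,\nabla^2f)$. The remaining work is one inner loop on an explicit model per evaluation.

**Proof** Put $\varrho=\frac1{16}\min\{\sqrt{\epsilon/M},\delta/M\}$. At an admissible point $z$, let $f_z$ be the second-order Taylor polynomial of $f$ at $z$ plus $\frac M3\|\cdot-z\|^3$. Then

$$
f_z\ge f+\tfrac M6\|\cdot-z\|^3.
$$

The Hessian of $\frac13\|\cdot\|^3$ is $2$-Lipschitz (Nesterov, 2008). Thus $f_z$ satisfies our assumptions with constants $L+2M\operatorname{diam}\Omega$ and $2M$. The number $F_*$ is still a lower bound, and $z$ is admissible for the model with the same $\Delta$ and barrier.

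Run one inner loop on the model from $z$, with tolerances $\epsilon/2$, $\delta/2$, and $\mu$. Its output satisfies $\Phi(x)\le\Phi(z)-\frac M6\|x-z\|^3$. If $\|x-z\|>\varrho$, replace $z$ by $x$ and repeat. Otherwise stop. At most $1+6\Delta/(M\varrho^3)$ models are formed, and we divide $\eta$ equally among them.

In the last call, $R\le\min\{\epsilon/(2h),\delta/(16M)\}$. Since $\delta\le h/8$, this gives $R^2\le\epsilon/(256M)$, so $R\le\varrho$. The point $x^*$ of Lemma 4 therefore satisfies $\|x^*-z\|\le2\varrho$. For $\psi=f-f_z$,

$$
\|\nabla\psi(x^*)\|\le6M\varrho^2\le\epsilon/2,\qquad\|\nabla^2\psi(x^*)\|\le6M\varrho<\delta/2.
$$

Hence $x^*$ locally minimizes $\psi-\langle\nabla\psi(x^*),\cdot\rangle+\frac\delta4\|\cdot-x^*\|^2$. Adding this function to the perturbed model problem shows that $x^*$ satisfies Definition 1 for problem (1). ∎

## 6 Application

The test problem of Liu et al. (2019) is least squares with the smoothly clipped absolute deviation (SCAD) penalty and linear inequalities. Once the variables are restricted to a box and a strictly feasible point is given, Assumptions 1–4 hold. A Hessian-vector product costs no more than a gradient, and $M$ can be taken arbitrarily small.

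Theorem 2 then applies to every design matrix and every constraint matrix, including degenerate ones. The output is close to an exact strict local minimizer of the same regression with a small ridge term, a small linear term, and slightly tightened constraints.

The same holds for the minimax concave, capped-$\ell_1$, and $\ell_0$ penalties, although the last two are not weakly convex. All these problems are semialgebraic, so Theorem 1 applies to their generic perturbations. These conclusions are theoretical, and we report no experiments.

## 7 Conclusions

For coordinatewise penalties and losses with Lipschitz Hessians, we have strengthened the convergence and complexity guarantees for asynchronous BCD on problem (1) from stationarity to local minimality. The worst-case number of sweeps is polynomial and nearly dimension-free. It does not depend on the delays or on any regularity constant of the penalty. The key step is that separately observed scalar second differences either give a descent step or certify an exact local minimizer of a nearby problem. We have not determined the best dependence on the tolerances, or whether the result extends to group and spectral penalties.
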